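# Globally solving Non-Convex Quadratic Programs with a Fixed Number of Equations and Gaussian Noise of Fixed Size in Expected Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic programming (QP) in standard form is NP-hard even with a single equality constraint. In practice, however, such instances are solved quickly through their KKT conditions. In this paper, we show that Gaussian noise of any fixed size on the Hessian makes QP tractable whenever the number $m$ of equality constraints is fixed.

The feasible set is any non-empty polytope $\{x\in\mathbb R^n_+:Ax=b\}$, and the linear term is arbitrary. The Hessian is any symmetric matrix with entries in $[-1,1]$, plus independent Gaussian noise of standard deviation $\sigma\le1$. We give an algorithm that always returns an exact global minimizer. Its expected number of real-number operations is at most $C(1+\ln\chi)\,n^Ce^{C/\sigma^5}$. Here $C$ depends only on $m$, and $\chi$ is the ratio between the largest and smallest $\ell_1$-norms of feasible points. The bound is polynomial in $n$ and $\ln\chi$ for fixed $\sigma$, and even for $\sigma\ge(\ln n)^{-1/5}$. The perturbed problem still encodes the stability number of a graph if either $m$ or $1/\sigma$ may grow polynomially.

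We also show that, for Gaussian quadratic forms over the simplex, best-bound branch-and-bound on the mixed-integer reformulation of Xia, Vera and Zuluaga uses at most $n^{2+o(1)}$ nodes with probability tending to one.

## 1 Introduction

*Quadratic programming* (QP) is the minimization of a quadratic function under linear constraints. Without convexity it is NP-hard, even over the standard simplex (Motzkin and Straus 1965). That case, known as *standard QP*, has one equality constraint besides non-negativity.

Xia et al. (2020) use the KKT conditions to reformulate QP as a mixed-integer linear program (MILP). In their experiments, this approach typically beats other global solvers by orders of magnitude on standard QPs. It does poorly on large box-constrained QPs, whose standard form has many equations. This raises a question: is non-convex QP with few equations easy, apart from instances that noise would destroy?

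In this paper, we give a positive answer for Gaussian noise (Theorem 1). An adversary chooses a bounded feasible set with a fixed number of equations, a linear term, and a Hessian with entries in $[-1,1]$. Only the Hessian is then perturbed. For any fixed noise level, the resulting QP can be solved exactly in expected polynomial time in the real-number model. The degree of the polynomial does not depend on the noise level. No assumption is made on the rank, inertia or sparsity of the Hessian, or on the degeneracy of the constraints.

The algorithm lists candidates for the optimal support, that is, for the binary variables of the MILP. Second-order optimality limits the support to logarithmic size, but this gives only a quasi-polynomial list. To obtain a polynomial one, we reveal the support one scale at a time.

- A coordinate that carries a constant share of the unrevealed mass has small reduced cost in a linear program. Few coordinates do (Lemma 2).
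- Otherwise, the unrevealed mass is spread thinly. A concentrated competitor then gains more from the noise than the supposed optimum does (Lemma 3). This is a contradiction unless the support meets a short, computable list or contains a small submatrix with unusually large entries (Lemma 4).

The result has two limitations. The bound is not polynomial in $1/\sigma$, and Proposition 2 shows that this cannot be expected. Also, the degree of the polynomial is very large, so the algorithm is not a practical one. For the unmodified MILP we prove a low-degree bound, but only for Gaussian forms over the simplex (Proposition 1).

We end this section with a short review of related work. Chen et al. (2013) and Chen and Pittel (2021) show that random standard QPs have sparse solutions. Chen (2026) gives conditions on the entry distributions under which the doubly non-negative relaxation is exact with high probability, and on that event solves the problem in $O(n^2)$ time. These results concern the simplex and purely random matrices.

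Smoothed analysis was introduced by Spielman and Teng (2004). Beier and Vöcking (2006) developed it for binary problems with linear data, and Kelner and Nikolova (2007) for quasi-concave objectives of constant rank. Dey et al. (2023) show that branch-and-bound solves random binary linear programs with a fixed number of constraints in polynomial time. We know of no earlier polynomial bound for QP that allows an arbitrary mean Hessian with bounded entries and arbitrary constraint data.

Our proofs adapt three known tools: the union bound over bases of Clarkson and Shor (1989), the lower-tail argument of Janson (1990), and Maurey's sampling method (see Pisier 1981).

The rest of the paper is organized as follows. In Section 2, we state the main theorem and prove the estimates behind it. In Section 3, we describe and analyze the algorithm. In Section 4, we conclude.

## 2 Solution approach for perturbed non-convex QPs

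We consider the problem
$$\mathrm{QP}:\qquad \min\ q(x):=\tfrac12x^\top Hx+f^\top x\quad\text{s.t.}\quad x\in P:=\{x\in\mathbb R^n:Ax=b,\ x\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has columns $a_i$, and $P$ is non-empty and bounded. We assume $b\ne0$, since otherwise $P=\{0\}$. Let
$$\chi:=\max_{x\in P}\|x\|_1\Big/\min_{x\in P}\|x\|_1 .$$
For rational data, $\ln\chi$ is polynomial in the encoding length of $(A,b)$.

Throughout, $G$ is a symmetric matrix whose entries $G_{il}$, $i\le l$, are independent standard normal variables. Arithmetic operations, comparisons, and evaluations of $\exp$ and $\ln$ have unit cost.

**Theorem 1.** *For every $m$ there are a constant $C$ and a deterministic algorithm with the following property. Let $A,b,f$ be as above, let $H^0$ be symmetric with entries in $[-1,1]$, and let $H=H^0+\sigma G$ with $0<\sigma\le1$. Given $(A,b,f,H,\sigma)$, the algorithm always returns a global minimizer of QP. Its expected number of operations is at most*
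$$C\,(1+\ln\chi)\,n^C\,e^{C/\sigma^5}.$$

We write $L:=\ln n$ and $r(S):=\sum_{i\in S}r_i$. The vector $r_S$ equals $r$ on $S$ and is zero elsewhere. The *rows of $T$* are the entries $H_{il}$ with at least one index in $T$. Implicit constants depend only on $m$.

For the standard normal density $\varphi$ and distribution function $\Phi$, we use the standard bounds
$$\frac{\varphi(t)}{\Phi(-t)}\le1+\max\{t,0\}\quad(t\in\mathbb R),\qquad \tfrac14e^{-t^2}\le\Phi(-t)\le\tfrac12e^{-t^2/2}\quad(t\ge0).\tag{1}$$

### 2.1 The mixed-integer reformulation on the simplex

Following Giannessi and Tomasin (1973), Xia et al. (2020) rewrite QP, for suitable bounds $U,V$, as
$$\begin{aligned}\mathrm{IQP}:\quad\min\ &\tfrac12(f^\top x-b^\top\mu)\\ \text{s.t. }&Hx+f+A^\top\mu=\lambda,\quad Ax=b,\\ &0\le x_j\le U_jz_j,\quad 0\le\lambda_j\le V_j(1-z_j),\quad z\in\{0,1\}^n .\end{aligned}$$
The simplest random model can be analyzed directly on IQP.

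**Proposition 1.** *Let $P$ be the standard simplex, $f=0$ and $H=G$. Let $U,V$ be any bounds for which IQP has the optimal value $q^*$ of QP. With probability $1-o(1)$, LP-based branch-and-bound on IQP with best-bound node selection has at most $n^{2+o(1)}$ nodes, for every rule that selects the branching variable.*

*Proof.* Define $\theta$ by $\Phi(-\theta)=L^{1/4}/n$. With probability $1-o(1)$, we have $2q^*\le\min_iG_{ii}\le-\theta$.

A node is branched on only if its LP value is at most $q^*$. Let $S\neq\emptyset$ be the set of indices fixed to $z_j=1$ at such a node, and let $x$ be its LP solution. For every $j\in S$ we have $(Gx)_j=-\mu\le-\theta$. Averaging over $S$ shows that $|S|^{-1}\sum_{j\in S}G_{ji}\le-\theta$ for some $i$.

By (1), $e^{-\theta^2/2}=O(L^{3/4}/n)$. The expected number of sets $S$ with this last property is therefore at most
$$n\,(1+e^{-\theta^2/2})^n=n\,e^{O(L^{3/4})}.$$
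Nodes with the same set $S$ lie on one path, so there are at most $n+1$ of them. Markov's inequality completes the proof. ∎

This argument uses the fact that the simplex has many interchangeable vertices. The rest of the paper does without it.

### 2.2 Convex supports

Dividing the objective by $\sigma$, we assume from now on that
$$H=\bar H+G,\qquad|\bar H_{il}|\le\beta:=1/\sigma .$$
Call $S\subseteq\{1,\dots,n\}$ *convex* if $H$ is positive semidefinite on $D_S:=\{v:Av=0,\ \operatorname{supp}v\subseteq S\}$. Subsets of convex sets are convex.

Let $x^*$ be a global minimizer whose support $S^*$ is minimal. Second-order optimality shows that $S^*$ is convex. In fact, $H$ is positive definite on $D_{S^*}$. Otherwise $q$ would be constant along a line through $x^*$ with direction in $D_{S^*}$, and that line would leave $P$ at a minimizer with smaller support.

To *evaluate* a set $S$ means to solve the linear stationarity equations of $q$ on $\{x:Ax=b,\ \operatorname{supp}x\subseteq S\}$, and to record the point if it is unique and non-negative. Evaluating $S^*$ records $x^*$.

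The *exhaustive method* lists all convex sets by adding one index at a time, and evaluates them. It takes $n^{O(1)}$ operations per convex set.

The next lemma is a version, with a non-zero mean, of the known fact that large Gaussian matrices are very rarely semidefinite (see, e.g., Dean and Majumdar 2006).

**Lemma 1.** *Let $u_0:=6400(m+1)^2\beta^2$. A fixed set of size $u$ is convex with probability at most $\pi(u)$, where $\pi(u):=1$ for $u<u_0$, and $\pi(u):=e^{-u^2/102400}$ for $u\ge u_0$.*

*Proof.* Let $|S|=u\ge u_0$, and restrict all matrices to $S$. Let $\Pi$ be the orthogonal projector onto $D_S$, whose dimension is at least $u-m\ge u/2$. Put $Y=\Pi G\Pi$.

In the Frobenius inner product, the covariance of $G$ dominates the identity. Hence $\mathbb E\operatorname{tr}Y^2\ge u^2/8$. By Wick's formula, $\mathbb E\operatorname{tr}Y^4\le\mathbb E\operatorname{tr}G^4\le3u^3$. Hölder's inequality then gives, for the nuclear norm,
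$$\mathbb E\|Y\|_*\ge(\mathbb E\operatorname{tr}Y^2)^{3/2}(\mathbb E\operatorname{tr}Y^4)^{-1/2}\ge u^{3/2}/40 .$$

Since $G$ and $-G$ have the same law, the triangle inequality gives $\mathbb E\|\Pi H\Pi\|_*\ge\mathbb E\|Y\|_*$. Also,
$$|\operatorname{tr}\Pi\bar H|\le|\operatorname{tr}\bar H|+m\|\bar H\|_2\le(m+1)\beta u .$$
Thus $Z:=\|\Pi H\Pi\|_*-\operatorname{tr}\Pi H\Pi$ has mean at least $u^{3/2}/80$. It is a $2\sqrt{2u}$-Lipschitz function of the independent entries of $G$, and it vanishes when $S$ is convex. Gaussian concentration gives the claim. ∎

For every $t\ge1$, Lemma 1 implies
$$\sum_{u\ge0}e^{tu}\pi(u)=e^{O(t^2+t\beta^2)}.\tag{2}$$
Taking $t=L$, the exhaustive method has expected cost $e^{O(L^2+L\beta^2)}$. This proves Theorem 1 when $\beta\ge L^{2/5}$. The theorem is also trivial for bounded $n$.

**From now on, $\beta\le L^{2/5}$, and $n$ is sufficiently large in terms of $m$.** We fix
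$$d=m+2,\qquad\gamma=\frac1{16d},\qquad K=\frac{21600}{\gamma^2},\qquad\kappa=8K(\beta^2+\ln L).$$
Note that $e^\kappa\le n/2$ and $\sqrt\kappa\ge24d\beta$.

### 2.3 Bounding the number of small reduced costs

Let $\hat a_i:=(a_i,1)\in\mathbb R^{m+1}$. Given an index set $F$, numbers $(g_i)_{i\in F}$ and $\tau>0$, a *$\tau$-set* is a set of the form
$$\{i\in F:g_i+\hat a_i^\top\nu\le\tau\},\qquad\text{where }g_i+\hat a_i^\top\nu\ge0\text{ for all }i\in F .$$

**Lemma 2.**

*(a) In $n^{O(1)}$ operations, one can list at most $(2n+1)^{m+1}$ $\tau$-sets, called basic, such that every $\tau$-set is contained in a basic one.*

*(b) Suppose the $g_i$ are independent normal variables with arbitrary means and variance $s^2>0$. With probability at least $1-n^{O(1)}e^{-L^4}$, every $\tau$-set has at most $3L^4\exp(4\tau\sqrt L/s)$ elements.*

*Proof.* (a) Given a $\tau$-set $W$, consider the vectors $\nu$ for which $Y_i:=g_i+\hat a_i^\top\nu$ is non-negative on $F$ and at most $\tau$ on $W$. They form a non-empty polyhedron.

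A minimal face of this polyhedron is given by equations $Y_i=t_i\in\{0,\tau\}$, $i\in I$, where $(\hat a_i)_{i\in I}$ is a basis of the span of $(\hat a_i)_{i\in F}$. The pair $(I,t)$ determines all the $Y_i$, and hence a $\tau$-set containing $W$. There are at most $(2n+1)^{m+1}$ such pairs.

(b) Put $\theta=\tau/s$ and $\Lambda=e^{4\theta\sqrt L}$. If $\theta>\sqrt L$, the stated bound exceeds $n$, so assume $\theta\le\sqrt L$. Fix $(I,t)$ and condition on $g_I$. The variables $Y_i$, $i\notin I$, are then independent and normal with variance $s^2$.

Call $i$ *far* if the mean of $Y_i$ is at least $\tau+2s\sqrt L$, and *near* otherwise. A far index has $\Pr(Y_i\le\tau)\le n^{-2}$. So the probability that at least $L^4$ far indices have $Y_i\le\tau$ is at most $e^{-L^4}$.

For a near index with mean $su$, (1) gives
$$\ln\frac{\Pr(Y_i\le\tau)}{\Pr(Y_i<0)}=\int_{u-\theta}^u\frac{\varphi(\xi)}{\Phi(-\xi)}\,d\xi\le\theta(\theta+2\sqrt L+1)\le\ln\Lambda .$$
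Condition on the set of near indices with $Y_i\le\tau$. Each of them has $Y_i<0$ independently, with probability at least $1/\Lambda$. If there are at least $L^4\Lambda$ of them, the probability that none is negative is at most $e^{-L^4}$.

Since $|I|\le L^4$, a union bound over $(I,t)$ completes the proof. ∎

### 2.4 Computation of concentrated competitors

In this subsection and the next, we are given:

- a partition $T\cup F$ of the indices, a subset $J\subseteq T$, and a number $\ell>0$;
- a vector $g\in\mathbb R^n$, and a vector $z\ge0$ supported on $J$ with $z(J)\le\ell$;
- a polytope $Q'\subseteq\{r\ge0:\ell/2\le r(F)\le\ell\}$ whose vertices have at most $d$ non-zero entries.

Define
$$\Psi(r):=z^\top Hr_F+\tfrac12r_F^\top Hr_F .$$

The *weighting procedure* keeps counters $c_i$, $i\in F$, which start at zero. They determine a set $N$ and weights $w$:
$$N:=\{i\in F:1+c_i>ne^{-\kappa}\},\qquad w_i:=\sqrt{\ln\frac n{1+c_i}}\ \ (i\in F\setminus N),\qquad w_i:=0\ \ (i\in T\cup N).$$
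For $j=1,\dots,n$, it does the following.

1. If the face $\{r\in Q':r_N=0\}$ is empty, it stops.
2. It sets $w^j:=w$, and finds a vertex $v^j$ of this face that minimizes $(g-\gamma\ell w^j)^\top r$.
3. It increases $c_i$ by one for each $i\in V_j:=F\cap\operatorname{supp}v^j$.

The procedure *completes* if it finds $n$ vertices. Call $v^j$ *good* if
$$\Psi(v^j)\le-\gamma\ell\,(w^j)^\top v^j .\tag{3}$$
Below, $N$ and $w$ denote the final set and weights. The procedure itself does not read $H$.

**Lemma 3.**

*(a) We have $|N|\le2de^\kappa$, $w_i^2\ge\kappa$ on $F\setminus N$, and $\sum_{i\in F\setminus N}e^{-w_i^2}\le d+1$.*

*(b) If $r\in Q'$ and $r_N=0$, then the procedure completes, and every good $v^j$ satisfies*
$$g^\top v^j+\Psi(v^j)\le g^\top r-\gamma\ell\,w^\top r .$$

*(c) Suppose $T,J,z,\ell,Q'$ are fixed and $g$ depends only on the rows of $T\setminus J$. The probability that the procedure completes without a good vertex is at most $e^{-L^4}$.*

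*Proof.* Part (a) follows from the definitions, $\sum_ic_i\le dn$ and $e^\kappa\le n/2$.

For (b), note that $N$ only grows and the weights only decrease. Thus $r$ is feasible at every step, and
$$(g-\gamma\ell w^j)^\top v^j\le(g-\gamma\ell w^j)^\top r\le(g-\gamma\ell w)^\top r .$$
Now use (3).

For (c), condition on the rows of $T\setminus J$. This fixes all $v^j$ and $w^j$, and we may assume that the procedure completes. The variables $G_{il}$ ($i\le l$ in $F$) and $(Gz)_i$ ($i\in F$) are independent, and their laws are unchanged. Let $E_j$ be the event that
$$G_{il}\le-\frac{\max\{w_i^j,w_l^j\}}{2d}\quad\text{and}\quad(Gz)_i\le0\qquad\text{for all }i,l\in V_j .$$

On $E_j$, the contribution of $G$ to $\Psi(v^j)$ is at most
$$-\frac{v^j(F)}{4d}(w^j)^\top v^j\le-2\gamma\ell\,(w^j)^\top v^j .$$
Since $w^j_i\ge24d\beta$ on $V_j$, the contribution of $\bar H$ is at most
$$\tfrac32\beta\ell\,v^j(F)\le\gamma\ell\,(w^j)^\top v^j .$$
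So $E_j$ implies that $v^j$ is good.

Let $I_j:=\mathbf 1_{E_j}/\Pr(E_j)$, and write $k\sim j$ if $V_k\cap V_j\ne\emptyset$. In particular, $j\sim j$. Suppose $k\le j$ and $k\sim j$, and let $i$ maximize $w_i^j$ over $V_k\cap V_j$. The conditions of $E_j$ that involve an index outside $V_k$ are independent of $E_k$. By (1), the remaining conditions have probability at least $8^{-d^2}e^{-(w_i^j)^2/4}$. Therefore
$$\mathbb E[I_jI_k]\le8^{d^2}e^{(w_i^j)^2/4}.$$
For given $j$ and $i\in V_j$, exactly $ne^{-(w_i^j)^2}$ indices $k\le j$ have $i\in V_k$. Hence
$$\Delta:=\sum_j\sum_{k\sim j}\mathbb E[I_jI_k]\le2d\,8^{d^2}n^2e^{-3\kappa/4}.$$

We finish with Janson's argument. Let $\Sigma=\sum_jI_j$, $Y_j=\sum_{k\sim j}I_k$ and $\psi(t)=\mathbb Ee^{-t\Sigma}$. Given $E_j$, the underlying variables remain independent. Both $Y_j$ and $\Sigma-Y_j$ are non-increasing in them, and $\Sigma-Y_j$ is independent of $E_j$. The inequalities of Harris and Jensen give
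$$-\psi'(t)=\sum_j\mathbb E[e^{-t\Sigma}\mid E_j]\ge\psi(t)\sum_je^{-t\,\mathbb E[Y_j\mid E_j]}\ge\psi(t)\,ne^{-t\Delta/n}.$$
Dividing by $\psi(t)$ and integrating over $t\ge0$ yields $\Pr(\Sigma=0)\le e^{-n^2/\Delta}\le e^{-L^4}$. ∎

### 2.5 Thinly spread solutions

Call a non-empty set $R\subseteq F\setminus N$ *marked* if there is $R'\subseteq J$ with $|R|+|R'|\le K$ such that
$$\sum_{\{i,l\}:\ i\in R,\ l\in R\cup R'}H_{il}^2\ \ge\ 24\sum_{i\in R}w_i^2 .\tag{4}$$
Each unordered pair is counted once, and $i=l$ is allowed.

**Lemma 4.**

*(a) Let $p\ge0$ be supported on $J\cup(F\setminus N)$, with $\|p\|_1\le1$, $\|p\|_\infty\le1/K$, $p_F\ne0$ and $z\le\ell p$. If $\Psi(\ell p)\le-\frac\gamma2\ell^2w^\top p$, then $F\cap\operatorname{supp}p$ contains a marked set.*

*(b) If $J,w,R$ are fixed and $|J|\le L^2$, then $R$ is marked with probability at most $\prod_{i\in R}e^{-2w_i^2}$.*

*Proof.* (a) Define a total order $\preceq$ that lists $J$ first, and then $F\setminus N$ by non-decreasing weight. The hypothesis gives
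$$\sum_{i\in F\setminus N}\ \sum_{l\preceq i}p_ip_l|H_{il}|\ge\frac\gamma2\,w^\top p .$$

Make $K$ independent draws. Each returns $i$ with probability $p_i$, and returns nothing with the remaining probability. Let $M$ be the set of indices drawn. Then $\Pr(i\in M)\le Kp_i$. For $i\ne l$,
$$\Pr(i,l\in M)\ge K(K-1)p_ip_l(1-2/K)^{K-2}\ge K^2p_ip_l/15 .$$
The final bound also holds for $i=l$, since $\Pr(i\in M)\ge Kp_i/e$ and $Kp_i\le1$.

Comparing expectations, some outcome has $M\cap F\ne\emptyset$ and
$$\sum_{i\in M\cap F}\ \sum_{l\in M,\ l\preceq i}|H_{il}|\ge\frac{K\gamma}{30}\sum_{i\in M\cap F}w_i .$$
Put $s_i=\sum_{l\in M,\,l\preceq i}H_{il}^2$. Two applications of the Cauchy–Schwarz inequality give
$$\sum_{i\in M\cap F}\frac{s_i}{w_i}\ge\frac{K\gamma^2}{900}\sum_{i\in M\cap F}w_i=24\sum_{i\in M\cap F}w_i .$$
That is, $\sum_{i\in M\cap F}(s_i-24w_i^2)/w_i\ge0$. The factors $1/w_i$ are positive and non-increasing. By summation by parts, some non-empty initial segment $R$ of $M\cap F$ has $\sum_{i\in R}(s_i-24w_i^2)\ge0$. This is (4) with $R'=M\cap J$.

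(b) The sum in (4) has at most $K|R|$ terms. We have $H_{il}^2\le2\beta^2+2G_{il}^2$ and $\mathbb Ee^{G_{il}^2/4}=\sqrt2$. Markov's inequality and a union bound over $R'$ bound the probability by
$$(L^2+1)^K\big(\sqrt2\,e^{\beta^2/4}\big)^{K|R|}\prod_{i\in R}e^{-3w_i^2}\le\prod_{i\in R}e^{\kappa-3w_i^2}.$$
Since $w_i^2\ge\kappa$, the claim follows. ∎

## 3 The algorithm and its analysis

### 3.1 Description

For each power of two $\rho$ such that $(\rho/2,\rho]$ contains the $\ell_1$-norm of a feasible point, substitute $x=\rho x'$ and divide the objective by $\rho^2$. This changes $b$ and $f$, but not $H$. It gives $O(1+\ln\chi)$ problems, and in one of them
$$\tfrac12<\|x^*\|_1\le1 .\tag{5}$$
We run the search below on each problem and return the best recorded point. If a search *aborts*, we run the exhaustive method instead.

Set
$$h=6\sqrt L,\qquad\delta=L^{-7},\qquad\eta=L^{-5},\qquad\Gamma=\delta\mathbb Z\cap[0,1].$$
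Let $X$ be the set of indices $i$ with $|H_{il}|>h$ for some $l$. Abort if $|X|>L^2$ or $\max_{i,l}|H_{il}|>L^2$.

The search builds a forest with nodes of two types, A and B. A node carries a tuple $(T,J,y,\ell)$:

- $T\supseteq X$ is the set of revealed indices, and $F$ is its complement;
- $y\in\Gamma^T$, extended by zero, holds the guessed values;
- $J\subseteq T$ holds the indices revealed in the current run of B-nodes, and is empty at A-nodes;
- $\ell$ is a guessed upper bound on the mass in $F\cup J$.

To *add* an index means to put it in $T$ and assign it a value in $\Gamma$, with one child for each choice of values. For each node, let
$$Q:=\{r\ge0:A(y+r)=b,\ r(T)\le\eta,\ r(F)\le\ell\},\qquad g:=\nabla q(y_{T\setminus J}),\qquad z:=y_J .$$
The gradient $g$ deliberately ignores $J$. This will supply the independence needed in Section 3.3.

The roots are the A-nodes $(X,\emptyset,y,1)$, $y\in\Gamma^X$. A node is deleted if $T\setminus X$ is not convex, if $y(J)>\ell$, or if $Q=\emptyset$ and $|T|\le L^2$. If a remaining node has $|T|>L^2$, abort. Otherwise, process it as follows.

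**A-nodes.** Let $\tau=2Kh\ell$. Abort if some basic $\tau$-set of $(g_i)_{i\in F}$ has more than
$$B:=3L^4\exp\big(4\tau\sqrt L/\|y\|_2\big)\tag{6}$$
elements, where $B=\infty$ if $y=0$. Then there are two cases.

- If $\ell>L^{-2}$, solve $\min\{g^\top r:r\in Q\}$. Let $W$ be the set of indices in $F$ whose reduced cost, for one optimal dual solution, is at most $\tau$. This is a $\tau$-set. The children are B-nodes with the same $\ell$ and with $J=\emptyset$. They are obtained by adding at most $K$ indices of $W$, possibly none, with values at least $\ell/(2K)$.
- If $\ell\le L^{-2}$, the node is a *leaf*. If $y(T)\ge1/4$, evaluate all sets $(T\setminus X)\cup S'\cup S''$, where $S'\subseteq X$ and $S''$ is a convex subset of a basic $\tau$-set.

**B-nodes.** Run the weighting procedure on $Q':=\{r\in Q:r(F)\ge\ell/2\}$, whose vertices have at most $d$ non-zero entries. Abort if it completes without a good vertex. The children are:

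- **(B0)** the A-node $(T,\emptyset,y,\ell/2)$;
- **(B1)** the B-nodes obtained by adding one index of $N$ to both $T$ and $J$;
- **(B2)** the B-nodes obtained by adding a marked set to both $T$ and $J$.

Each linear program has at most $m+3$ rows, so it can be solved by enumerating bases. Apart from the sets listed at leaves, processing a node and testing its children takes $n^{O(1)}$ operations.

### 3.2 Correctness

All recorded points are feasible. It therefore suffices to show that, under (5), a search that does not abort evaluates $S^*$.

Say that a node *fits* if
$$T\setminus X\subseteq S^*,\qquad y_i=\delta\lfloor x_i^*/\delta\rfloor\ \ (i\in T),\qquad x^*(F\cup J)\le\ell .$$
For a B-node, we also require $x_i^*\le\ell/K$ on $F\cup J$.

Some root fits. If a fitting node has $|T|\le L^2$, then $r^*:=x^*-y$ lies in $Q$. So a fitting node is never deleted. The forest is finite, and we now show that every fitting node has a fitting child or evaluates $S^*$.

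*A-nodes that are not leaves.* Entries of $H$ with an index in $F$ are at most $h$ in absolute value. So every $r\in Q$ satisfies
$$|r^\top Hr|\le h\ell^2+2h\ell\eta+L^2\eta^2\le2h\ell^2 .$$
Let $v$ solve the linear program. From $q(y+r^*)\le q(y+v)$, we get $g^\top(r^*-v)\le2h\ell^2$. By duality, the reduced cost of $i\in F$, multiplied by $r_i^*$, is at most $2h\ell^2$.

Hence every $i\in F$ with $x_i^*>\ell/K$ lies in $W$. There are at most $K$ such indices, and their rounded values are at least $\ell/(2K)$. Adding them gives a fitting child.

*B-nodes.* If $x^*(F)\le\ell/2$, the child (B0) fits. If $S^*$ meets $N$, a child (B1) fits. Otherwise $r^*\in Q'$ and $r_N^*=0$. The procedure then completes and, as there is no abort, finds a good vertex $v$.

Since $\nabla q(y)=g+Hz$, every $r\in Q$ satisfies
$$q(y+r)=q(y)+g^\top r+\Psi(r)+\big(z+r_F+\tfrac12r_T\big)^\top Hr_T .$$
The last term is at most $3\ell L^2\eta\le3\ell^2/L$ in absolute value, because $\ell>L^{-2}$. Combining $q(y+r^*)\le q(y+v)$ with Lemma 3(b) gives
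$$\Psi(r^*)\le-\gamma\ell\,w^\top r^*+6\ell^2/L\le-\tfrac\gamma2\,\ell\,w^\top r^*,$$
where we used $w^\top r^*\ge\ell/2$. Lemma 4(a), with $p=x^*_{J\cup F}/\ell$, gives a marked subset of $S^*\cap F$. So a child (B2) fits.

*Leaves.* By (5), $y(T)\ge\frac12-\ell-\eta\ge\frac14$. The KKT conditions give $\mu$ such that $\nabla_iq(x^*)+a_i^\top\mu\ge0$ for all $i$, with equality on $S^*$. For $i\in F$,
$$|\nabla_iq(x^*)-g_i|\le h(\ell+\eta)\le2h\ell .$$
Thus $\nu=(\mu,2h\ell)$ defines a $\tau$-set containing the convex set $S^*\cap F$. Hence the leaf evaluates $S^*$.

### 3.3 Expected size of the search

Replace $X$ by a fixed set $X_0$, fix a root, and condition on the rows of $X_0$. We bound the work in the following tree, which contains every node that the search processes below that root.

- The initial tests and the test for a good vertex are omitted.
- A node that fails a size test has no children and evaluates nothing.

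Identify a node with its path from the root. Whether a given path belongs to this tree depends only on the rows of its last set $T$. Given those rows, the entries indexed by $F\times F$ keep their original law.

*A run of B-nodes.* Consider a child of an A-node, with revealed set $T_0$, and condition on the rows of $T_0$. Along steps (B1) and (B2), we have $T\setminus J=T_0$, so $g$ does not change. Hence $N$ and $w$ are deterministic functions of the sequence of steps.

A given sequence occurs only if both of the following hold:

- each set added by (B2) is marked;
- the set of all indices added by (B1) is convex.

The marking event of a step uses only entries whose later-revealed index is added in that step. The convexity event uses only entries with both indices added by (B1). These sets of entries are pairwise disjoint and avoid the rows of $T_0$. The events are therefore independent.

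By Lemma 3(a), a step (B1) has at most $|N||\Gamma|\le e^{2\kappa}/2$ choices. By Lemmas 3(a) and 4(b), the choices for a step (B2) have total probability at most
$$\prod_{i\in F\setminus N}\big(1+|\Gamma|e^{-2w_i^2}\big)-1\le\exp\big((d+1)|\Gamma|e^{-\kappa}\big)-1\le\tfrac14 .$$
There are at most $2^{u+v}$ ways to interleave $u$ steps (B1) and $v$ steps (B2). By (2), the expected number of nodes in the run is at most
$$\sum_{u,v\ge0}2^{u+v}\big(e^{2\kappa}/2\big)^u\,4^{-v}\,\pi(u)=e^{O(\kappa^2)}.\tag{7}$$
Each of these nodes has at most one child of type A.

*Children of A-nodes.* Say that a node is at *stage* $j$ if $\ell=2^{-j}$. There are $O(\ln L)$ stages. Classify paths by the first stage $j_0$ at which an A-node adds an index, with $j_0=\infty$ if there is none. Within one class, an A-node at stage $j$ has:

- at most one child, if $j<j_0$;
- at most $(1+n|\Gamma|)^K=n^{O(1)}$ children, if $j=j_0$;
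- at most $(1+B|\Gamma|)^K$ children, if $j>j_0$.

In the last case, $\|y\|_2\ge2^{-j_0}/(2K)$ and $\tau=12K\sqrt L\,2^{-j}$. So (6) gives
$$(1+B|\Gamma|)^K\le L^{O(1)}\,n^{96K^3\,2^{j_0-j}}.$$
The exponents of $n$ form a geometric series. The product of these bounds over all stages is thus $n^{O(1)}$.

*Leaves.* A leaf that evaluates anything has $\|y\|_2\ge y(T)/\sqrt{|T|}\ge1/(4L)$ and $\ell\le L^{-2}$. Hence $B=O(L^4)$. Its basic $\tau$-sets depend only on the rows of $T$. By (2), each has an expected number $e^{O(\kappa^2)}$ of convex subsets.

Multiplying conditional expectations over the stages and summing over $j_0$, the expected work below one root is at most
$$2^{|X_0|}\,n^{O(1)}e^{O(\kappa^2\ln L)}\le2^{|X_0|}\,n^{O(1)}e^{O(\beta^5)}.\tag{8}$$
Here we used $\kappa^2\ln L=O(\beta^5+\ln^5L)$ and $\ln^5L=O(L)$.

*Averaging over $X$.* By (1), an entry of $H$ exceeds $h$ in absolute value with probability at most $n^{-12}$. If $X=X_0$ and $|X_0|=t$, then at least $t/2$ independent entries of $X_0\times X_0$ do so. This last event depends only on the rows of $X_0$, and has probability at most $(n^2n^{-12})^{t/2}=n^{-5t}$.

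There are $|\Gamma|^t$ roots. By (8), the expected work of one search is at most
$$\sum_{t\ge0}n^tn^{-5t}(2|\Gamma|)^t\;n^{O(1)}e^{O(\beta^5)}=n^{O(1)}e^{O(\beta^5)}.$$

### 3.4 Expected cost of aborting

We bound the probability of each cause of an abort.

- An entry exceeds $L^2$ in absolute value with probability $e^{-\Omega(L^4)}$.
- By the preceding count, $|X|>L^2/2$ with probability $e^{-\Omega(L^3)}$.
- If $|X|\le L^2/2$, an undeleted node with $|T|>L^2$ gives a convex set of size greater than $L^2/2$. By Lemma 1, such a set exists with probability $e^{-\Omega(L^4)}$.
- For the other two tests, take a union bound over all $e^{O(L^3)}$ tuples $(T,J,y,\ell)$ with $|T|\le L^2$ and $y(J)\le\ell$. For a fixed tuple with $J=\emptyset$, the numbers $g_i$, $i\in F$, are independent and normal with variance $\|y\|_2^2$. So Lemma 2(b) applies to A-nodes, and Lemma 3(c) applies to B-nodes. The total probability is $e^{-\Omega(L^4)}$.

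A search therefore aborts with probability $e^{-\Omega(L^3)}$.

By Lemma 1, there is $u_1=O(L)$ with $\sum_{u>u_1}n^u\pi(u)\le1$. The expected cost of the exhaustive method, counted only on the event of an abort, is at most
$$n^{O(1)}\Big((n+1)^{u_1}e^{-\Omega(L^3)}+1\Big)=n^{O(1)}.$$
Summing over the $O(1+\ln\chi)$ searches completes the proof of Theorem 1. ∎

### 3.5 The restrictions on $m$ and $\sigma$

A bound polynomial in $m$, or in $1/\sigma$, would apply to an NP-hard problem.

**Proposition 2.** *With probability $1-o(1)$, the stability number $\alpha$ of a graph on $k$ vertices can be read from the optimal value of a perturbed QP of either of the following kinds:*

*(a) $m=1$, $n=k$ and $\sigma=k^{-4}$;*

*(b) $m\le n=k^5$ and $\sigma=1$.*

*Proof.* Let $M$ be the adjacency matrix plus the identity. By Motzkin and Straus (1965), the minimum of $y^\top My$ over the simplex is $1/\alpha$. For (a), take the simplex, $H^0=M$ and $f=0$.

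For (b), replace each $y_i$ by $k^4$ variables with sum $y_i$, constrained to be equal. Let $H^0$ equal $M_{il}$ on block $(i,l)$. In terms of $y$, the noise on $M_{il}$ is the average of the corresponding block of $G$.

In both cases, each entry of $M$ receives centered normal noise with standard deviation at most $2k^{-4}$. With probability $1-o(1)$, twice the optimal value is then within $k^{-3}$ of $1/\alpha$. Distinct values of $1/\alpha$ differ by at least $k^{-2}$. ∎

## 4 Conclusion

We have shown that non-convex QP over a polytope with a fixed number of equations can be solved exactly in expected polynomial time, once its Hessian receives Gaussian noise of fixed size. The constraints and the linear term need no perturbation. For Gaussian forms over the simplex, best-bound branch-and-bound on the KKT reformulation already has a nearly quadratic bound on its tree size, with probability tending to one.

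Two questions remain open. The first is whether branch-and-bound on IQP, with a natural branching rule, is polynomial in the full setting of Theorem 1. The second is the optimal dependence on the noise level, since we have not tried to optimize the exponent in $e^{C/\sigma^5}$.
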